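# Minimax Rates for Agnostic Hölder Regression in the I.I.D. and Random Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with the square loss when the learner must compete with the best $\beta$-Hölder function on $[0,1]^d$ and the only assumption on the data is that the labels are bounded. For $d>2\beta$, the best known bound on the excess risk from $n$ i.i.d. examples is of order $n^{-\beta/d}$ (Rakhlin, Sridharan and Tsybakov, Bernoulli 2017). We show that this bound is not optimal, and that the minimax rate is, up to constant factors,
$$n^{-2\beta/(2\beta+d)}+n^{-2\beta/(2d-\beta)}.$$
Misspecification is therefore free exactly when $d\le 3\beta$. For $d>3\beta$, unlabeled data improve the rate polynomially, and we determine the exponent for every amount of unlabeled data. In contrast, the rate remains $n^{-\beta/d}$ in the transductive and random order models. Thus Lipschitz regression in three dimensions already separates these models from i.i.d. learning by a polynomial factor.

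## 1 Introduction

Predicting as well as the best smooth function is one of the basic tasks of statistical learning. A learner receives $n$ examples $(X,Y)\in[0,1]^d\times[-1,1]$ and outputs a predictor. Its mean squared error is compared with that of the best $\beta$-Hölder function, and the difference is called the excess risk. The difficulty of the task is governed by the ratio $p=d/\beta$.

Classical theory assumes that the model is well specified, meaning that $E[Y\mid X=x]$ is itself a Hölder function. The optimal rate is then $n^{-2/(p+2)}$ [13]. Agnostic learning drops this assumption. Rakhlin, Sridharan and Tsybakov [12] proved that the same rate can still be attained if $p<2$. For $p>2$ they obtained the slower rate $n^{-1/p}$, which does not match their lower bounds. To our knowledge, the agnostic rate for $p>2$ has remained undetermined, even for Lipschitz functions.

A second line of work asks whether it matters that the examples are independent. In the transductive and random order models, an adversary fixes a finite set of examples, and only the hidden example or the arrival order is random. These models have the same rates as i.i.d. learning, up to logarithmic factors, for classification [4, 5] and for several online problems [2]. Dughmi, Kalayci and York [5] ask how far the equivalence extends in the agnostic setting.

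We determine the agnostic rate for Hölder regression, and it follows that the equivalence fails for the square loss. The table gives the exponent $a$ of the minimax rate $n^{-a}$. The two middle rows are our main result.

| Setting | $2<p\le3$ | $3\le p\le4$ | $p\ge4$ |
|---|---|---|---|
| I.i.d., well specified | $2/(p+2)$ | $2/(p+2)$ | $2/(p+2)$ |
| I.i.d., agnostic, law of $X$ known or of bounded density | $2/(p+2)$ | $2/(p+2)$ | $1/(p-1)$ |
| I.i.d., agnostic | $2/(p+2)$ | $2/(2p-1)$ | $2/(2p-1)$ |
| Transductive, random order, or proper i.i.d. | $1/p$ | $1/p$ | $1/p$ |

For example, the agnostic rate for Lipschitz functions is $n^{-2/(2d-1)}$ in every dimension $d\ge3$. All entries are tight up to constant factors, except for a gap of $\log^2 n$ in the second row at $p=4$.

The improvement comes from scales that are too fine to be learned. A Hölder function can gain at such a scale only if the residuals are biased within small cells. In that case, a training point that shares a cell with the test point says something about the test label. This may happen rarely, but the learner is not bound by the smoothness constraint and can react strongly when it does. The resulting gain offsets most of the advantage of the Hölder function.

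Section 1.1 defines the models, and Sections 1.2 and 1.3 discuss earlier work. Section 2 presents the algorithm and the matching lower bounds. Section 3 treats the settings in which $n^{-1/p}$ cannot be improved, and Section 4 concludes.

### 1.1 Preliminaries

Fix $d\ge1$ and $\beta>0$ with $p=d/\beta>2$, and let $\ell=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the functions $f$ on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$ in absolute value, and which satisfy
$$|\partial^\nu f(x)-\partial^\nu f(x')|\le\|x-x'\|_\infty^{\beta-\ell}\qquad\text{for }|\nu|=\ell .$$
Unless stated otherwise, constants, including those hidden in $O$, $\Omega$ and $\Theta$, depend only on $d$ and $\beta$.

For a distribution $P$ on $[0,1]^d\times[-1,1]$ and a function $g$, write $R(g)=E(g(X)-Y)^2$ and $\|g\|^2=Eg(X)^2$. Vectors carry the Euclidean norm. In the *i.i.d. model*, there are $M\ge n$ independent draws from $P$. The learner sees all $M$ covariates and the first $n$ labels, and it outputs a function $\hat g$. The minimax excess risk is
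$$\mathcal E(n,M)=\inf_{\hat g}\sup_P\Big(E\,R(\hat g)-\inf_{f\in\mathcal F}R(f)\Big).$$
Ordinary supervised learning is the case $M=n$. We write $M=\infty$ if the learner is given the law of $X$. A learner is *proper* if it always outputs a member of $\mathcal F$.

In the *transductive model*, an adversary fixes $n$ examples. The learner sees all of them except for one uniformly random label, which it must predict. Its excess risk is its expected loss minus the least average loss of a function in $\mathcal F$ on the $n$ examples.

In the *random order model*, the $n$ fixed examples arrive in uniformly random order, and the learner predicts each label after seeing the covariate. Its *regret* is its expected total loss minus the least total loss of a function in $\mathcal F$. For i.i.d. arrivals, regret is measured against $n\inf_{f\in\mathcal F}R(f)$, as in [2].

For $k\ge0$, let $\mathcal C_k$ be the partition of $[0,1]^d$ into cubes of side $2^{-k}$, which we call the *cells of level $k$*. Put
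$$N_k=2^{kd},\qquad \gamma_k=2^{-k\beta}=N_k^{-1/p}.$$
Let $D$ be the number of monomials of degree at most $\ell$ in $d$ variables. For a cell $c\in\mathcal C_k$ with center $x_c$, define
$$\phi_c(x)=D^{-1/2}\,\mathbf 1[x\in c]\,\Big(\big(2^k(x-x_c)\big)^\nu\Big)_{|\nu|\le\ell}\in\mathbb R^D .$$
Then $\|\phi_c(x)\|\le\mathbf 1[x\in c]$. We need two standard facts about $\mathcal F$.

**Lemma 1.** *For $f\in\mathcal F$, let $f_k$ agree on each $c\in\mathcal C_k$ with the Taylor polynomial of $f$ of degree $\ell$ at $x_c$, and let $f_{-1}=0$. There is a constant $B$ such that, for all $k\ge0$,*
$$\|f-f_k\|_\infty\le B\gamma_k\qquad\text{and}\qquad f_k-f_{k-1}=\sum_{c\in\mathcal C_k}\langle w_c,\phi_c\rangle\quad\text{with }\|w_c\|\le B\gamma_k .$$

*Proof.* The first bound is Taylor's theorem. It implies that, on each cell of level $k$, the function $f_k-f_{k-1}$ is a polynomial of degree at most $\ell$ and of magnitude $O(\gamma_k)$. Rescale the cell to a unit cube and use the equivalence of norms on the space of these polynomials. ∎

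**Lemma 2.** *There is a smooth nonzero function $\psi$ with values in $[0,\frac12]$, supported in the interior of $[0,1]^d$, with the following property. If $\psi_c$ denotes $\psi$ with its domain rescaled to the cell $c$, then*
$$f_\sigma=\gamma_k\sum_{c\in\mathcal C_k}\sigma_c\psi_c\in\mathcal F\qquad\text{for all }k\ge0\text{ and }\sigma\in\{-1,1\}^{\mathcal C_k}.$$

*Proof.* Take a nonnegative smooth bump multiplied by a small constant $a$. The derivatives of $f_\sigma$ of order $j\le\ell+1$ are $O(a2^{k(j-\beta)})$. Over a distance $t$, a derivative of order $\ell$ therefore changes by $O(a2^{k(\ell-\beta)}\min\{1,2^kt\})=O(at^{\beta-\ell})$. ∎

We write $a_0=\max\psi$, $a_1=\int\psi$ and $a_2=\int\psi^2$. These constants are positive, and $a_2\le a_1/2$. Appendix A collects the notation.

### 1.2 Related Work

#### 1.2.1 Regression without a Correct Model

Rakhlin and Sridharan [11] studied online regression on adversarial sequences. For classes with sequential entropy of order $\varepsilon^{-p}$ and $p>2$, they showed that the regret per round has exponent $1/p$. Gaillard and Gerchinovitz [6] gave an explicit algorithm based on chaining, with gradient updates at each scale. Vaškevičius and Zhivotovskiy [15] showed that improper predictors can outperform constrained least squares in linear regression. Göpfert et al. [8] studied when unlabeled data can improve minimax rates in classification.

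#### 1.2.2 Fixed Examples versus Independent Examples

An agnostic PAC learner can be converted into a transductive learner at the cost of a factor $1/\varepsilon$ in sample size, where $\varepsilon$ is the target excess risk [1]. Dughmi et al. [5] gave a conversion in the other direction with only an additive cost, and they proved that the models are essentially equivalent for binary classification. Dewasurendra [4] treated multiclass classification. Bernasconi et al. [2] showed that a particular i.i.d. algorithm can fail in random order, and they recovered the i.i.d. regret rates for problems with delays, constraints and switching costs.

#### 1.2.3 Techniques

Fitting residuals with a small step size is the principle of $L_2$-boosting [3]. Goldman, Kearns and Schapire [7] used memorization of the sample to obtain a small advantage in weak learning. Pairs of observations can also reveal the strength of a signal that cannot be learned, as in the work of Kong and Valiant [9]. Our analysis sets a small advantage of this kind against the approximation error of the class, separately at every scale.

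### 1.3 Comparison with the Result of Rakhlin et al. [12]

For $p>2$, Rakhlin et al. prove that every bounded class with empirical entropy $O(\varepsilon^{-p})$ admits excess risk $O(n^{-1/p})$. They also construct a class with such entropy for which the excess risk is $\Omega(n^{-1/(p-1)})$.

#### 1.3.1 Differences in the Upper Bound

Their upper bound uses only the entropy of the class. Ours also uses the local linear structure in Lemma 1. Some additional structure is necessary: Theorem 12 gives a class with entropy $O(\varepsilon^{-p})$ and excess risk $\Omega(n^{-1/p})$. This closes the gap between their two bounds for general classes.

#### 1.3.2 Differences in the Lower Bound

The exponent $1/(p-1)$ arises from assigning random labels to so many locations that memorizing the sample does not pay. We repeat this argument in Lemma 8. It is not tight when the law of $X$ is unknown. In Lemma 9 we add heavier cells with purely random labels, which the learner cannot tell apart from the informative ones. This makes memorization costly and gives the exponent $2/(2p-1)$.

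## 2 Algorithm and Analysis

For $3\le n\le M\le\infty$, define the target rate
$$\rho=\rho(n,M)=\max\Big\{n^{-2/(p+2)},\ (nM)^{-1/(2p-1)},\ n^{-1/(p-1)}\Big\}.$$
Negative powers of $M$ are zero if $M=\infty$.

The algorithm first computes a least squares fit at the resolution that would be optimal for a well-specified model. It then adds one correction for each finer level. A correction sums the residuals in each cell and divides by an inflated estimate of the mass of the cell. The finest level has many more than $n$ cells, so most of its cells receive no correction.

> **Algorithm 1: Fit-and-Correct**
>
> 1. Let $S_1$ and $S_2$ be disjoint sets of $m=\lfloor n/3\rfloor$ labeled examples each. For a cell $c$, let $\hat P_c$ be the fraction of the other $M-2m$ covariates that lie in $c$. If $M=\infty$, let $\hat P_c=\Pr[X\in c]$.
> 2. Let $k_0$ be the least $k$ with $N_k\ge n^{p/(p+2)}$. Let $k_1$ be the least $k\ge k_0$ with $\gamma_k\le\rho$.
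> 3. Let $\mathcal K$ be the set of functions that are bounded by $B+1$ in absolute value and are polynomials of degree at most $\ell$ on each cell of level $k_0$. Let $\hat h$ minimize the squared error on $S_1$ over $\mathcal K$.
> 4. For $k_0<k\le k_1$ and $c\in\mathcal C_k$, set
> $$s_k=\frac1{N_k}+\frac1M,\qquad \hat\mu_c=\frac1m\sum_{(x,y)\in S_2}\big(y-\hat h(x)\big)\phi_c(x),\qquad g_k=\sum_{c\in\mathcal C_k}\frac{\langle\hat\mu_c,\phi_c\rangle}{\hat P_c+s_k}.$$
> 5. Set $\lambda_k=(\gamma_k^2N_k\,n\,s_k^2)^{1/3}$, $\Lambda=\max\{1,\sum_k\lambda_k\}$ and $\theta=1/(144\Lambda)$.
> 6. Output $\hat g=\hat h+\theta\sum_k\lambda_kg_k$.

In the algorithm and its analysis, sums over $k$ range over $k_0<k\le k_1$.

**Theorem 3.** *Let $p=d/\beta>2$ and $3\le n\le M\le\infty$. Then $\mathcal E(n,M)=\Omega(\rho)$. The expected excess risk of Fit-and-Correct is $O(\rho)$ if $p\ne4$, and it is $O(\rho+n^{-1/3}\log^2n)$ if $p=4$. In particular, for every $p>2$,*
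$$\mathcal E(n,n)=\Theta\big(n^{-2\beta/(2\beta+d)}+n^{-2\beta/(2d-\beta)}\big).$$

Section 2.1 bounds the excess risk of $\hat h$ in terms of one quantity $A_k$ per level. Section 2.2 shows that the correction $g_k$ gains an amount proportional to the same quantity. Section 2.3 evaluates the step sizes, and Section 2.4 proves the lower bounds. We combine these parts in Section 2.5.

### 2.1 Bounds on the Risk of the Coarse Fit

Put $b=B+2$, so that $|y-h(x)|\le b$ for all $h\in\mathcal K$. The set $\mathcal K$ is convex and compact, and it lies in a linear space of dimension $DN_{k_0}$. Let $e=R(\hat h)-\min_{h\in\mathcal K}R(h)$. The first lemma is a standard stability bound (compare [10]).

**Lemma 4.** $E\,e\le4b^2DN_{k_0}/(m+1)=O(n^{-2/(p+2)})$.

*Proof.* Draw $m+1$ examples. Let $h$ be the least squares fit in $\mathcal K$ to all of them, and let $h_i$ be the fit without example $i$. Put $\Delta_i=h_i-h$ and
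$$u_i=(h_i(X_i)-Y_i)^2-(h(X_i)-Y_i)^2 .$$
By convexity of $\mathcal K$, the total loss of $h_i$ exceeds that of $h$ by at least $\sum_j\Delta_i(X_j)^2$. Since $h_i$ is optimal on the other $m$ examples, the excess is at most $u_i$. Hence
$$\sum_j\Delta_i(X_j)^2\le u_i\le2b\,|\Delta_i(X_i)| .$$
Let $\tau_1,\dots,\tau_{m+1}$ be the diagonal entries of the orthogonal projection onto $\{(g(X_j))_j:g\in\operatorname{span}\mathcal K\}$. Then $\sum_i\tau_i\le DN_{k_0}$, and Cauchy–Schwarz gives $\Delta_i(X_i)^2\le\tau_i\sum_j\Delta_i(X_j)^2$. Thus $u_i^2\le4b^2\tau_iu_i$, and so $u_i\le4b^2\tau_i$.

Now average over $i$ and take expectations. The loss of $h_i$ on example $i$ has expectation $E\,R(\hat h)$, and the average loss of $h$ has expectation at most $\min_{\mathcal K}R$. ∎

Given $\hat h$, let $\xi=Y-\hat h(X)$ be the residual of a fresh example, and define
$$T(g)=E[g(X)\xi],\qquad P_c=\Pr[X\in c],\qquad \mu_c=E[\xi\,\phi_c(X)],\qquad A_k=\sum_{c\in\mathcal C_k}\frac{\|\mu_c\|^2}{P_c+s_k}.$$
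These expectations are over the fresh example only. For every function $g$,
$$R(\hat h+g)=R(\hat h)-2T(g)+\|g\|^2.\tag{1}$$

**Lemma 5.** *For every $f\in\mathcal F$,*
$$R(\hat h)-R(f)\le2e+B^2\gamma_{k_0}^2+2bB\gamma_{k_1}+2B\sum_k\gamma_k\sqrt{2N_ks_kA_k}.$$

*Proof.* Let $u=f_{k_0}-\hat h$ and $v=f-f_{k_0}$. By Lemma 1 we have $f_{k_0}\in\mathcal K$, so the midpoint of $\hat h$ and $f_{k_0}$ lies in $\mathcal K$. Its risk equals $\frac12R(\hat h)+\frac12R(f_{k_0})-\frac14\|u\|^2$ and is at least $R(\hat h)-e$. Therefore
$$R(\hat h)-R(f_{k_0})\le2e-\tfrac12\|u\|^2.$$
Applying (1) to $u$ and to $u+v$ gives
$$R(f_{k_0})-R(f)=2T(v)-2E[u(X)v(X)]-\|v\|^2\le2T(v)+\tfrac12\|u\|^2+\|v\|^2 .$$
Adding the two bounds, we obtain $R(\hat h)-R(f)\le2e+B^2\gamma_{k_0}^2+2T(v)$.

Next write $v=(f-f_{k_1})+\sum_k(f_k-f_{k-1})$. By Lemma 1,
$$T(v)\le bB\gamma_{k_1}+B\sum_k\gamma_k\sum_{c\in\mathcal C_k}\|\mu_c\| .$$
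Finally, Cauchy–Schwarz and $N_ks_k\ge1$ give
$$\Big(\sum_{c\in\mathcal C_k}\|\mu_c\|\Big)^2\le A_k\sum_{c\in\mathcal C_k}(P_c+s_k)=A_k(1+N_ks_k)\le2N_ks_kA_k.\qquad∎$$

### 2.2 Bounds on the Gain from the Corrections

At fine levels, neither $\hat\mu_c$ nor $\hat P_c$ is an accurate estimate. We only need their first two moments.

**Lemma 6.** *For $k_0<k\le k_1$,*
$$E[T(g_k)\mid S_1]\ge A_k\qquad\text{and}\qquad E[\|g_k\|^2\mid S_1]\le72\Big(A_k+\frac{b^2}{ms_k}\Big).$$

*Proof.* Write $s=s_k$ and $\alpha_c=1/(\hat P_c+s)$. We claim that
$$E\alpha_c\ge\frac1{P_c+s},\qquad E\alpha_c^2\le\frac{72}{(P_c+s)^2}.\tag{2}$$
This is immediate if $M=\infty$ or $P_c=0$. Otherwise, the first bound is Jensen's inequality. For the second, let $M'=M-2m\ge M/3$ and write $\hat P_c=Z/M'$ with $Z\sim\mathrm{Bin}(M',P_c)$. Since $s\ge1/(3M')$, we have $\alpha_c\le3M'/(Z+1)$. Moreover,
$$E\frac1{(Z+1)^2}\le E\frac2{(Z+1)(Z+2)}\le\frac2{(M'P_c)^2}.$$
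Hence $E\alpha_c^2\le18/P_c^2$. As also $\alpha_c\le1/s$, we get $E\alpha_c^2\le18/\max\{P_c,s\}^2$, which proves (2).

Condition on $S_1$. Then $\alpha_c$ and $\hat\mu_c$ are independent, and
$$E\hat\mu_c=\mu_c,\qquad E\|\hat\mu_c\|^2\le\|\mu_c\|^2+b^2P_c/m .$$
Since $T(g_k)=\sum_c\alpha_c\langle\hat\mu_c,\mu_c\rangle$, the first assertion follows from (2). The cells are disjoint, so $\|g_k\|^2\le\sum_cP_c\alpha_c^2\|\hat\mu_c\|^2$, and
$$E\|g_k\|^2\le72\sum_c\frac{P_c\|\mu_c\|^2}{(P_c+s)^2}+\frac{72b^2}m\sum_c\frac{P_c^2}{(P_c+s)^2}.$$
The first sum is at most $A_k$. The second is at most $\sum_cP_c/s=1/s$. ∎

### 2.3 Choice of Step Sizes

A step of size $\lambda$ at level $k$ gains an amount of order $\lambda A_k$ and adds variance of order $\lambda^2/(ns_k)$. The gain cancels the level-$k$ term of Lemma 5 up to a remainder of order $\gamma_k^2N_ks_k/\lambda$, whatever the value of $A_k$. The step size $\lambda_k$ makes the variance and the remainder equal. We denote their common value by
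$$\varepsilon_k=\frac{\lambda_k^2}{ns_k}=\frac{\gamma_k^2N_ks_k}{\lambda_k}.\tag{3}$$

**Lemma 7.** *We have $\Lambda=O(1)$. Furthermore, $(\sum_k\sqrt{\varepsilon_k})^2$ is $O(\rho)$ if $p\neq4$, and it is $O(\rho+n^{-1/3}\log^2n)$ if $p=4$.*

*Proof.* Every level $k_0<k\le k_1$ satisfies
$$n^{p/(p+2)}\le N_k\le2^d\rho^{-p},$$
so there are $O(\log n)$ levels. We repeatedly use that a geometric sequence with a fixed ratio different from $1$ sums to at most a constant times its largest term.

First,
$$\lambda_k^3\le2nN_k^{-1-2/p}+\frac{2nN_k^{1-2/p}}{M^2}.$$
The first term decreases geometrically and is at most $2$. The second vanishes if $M=\infty$. Otherwise it increases geometrically and is $O(n/M)=O(1)$, because
$$\rho^{-(p-2)}\le(nM)^{(p-2)/(2p-1)}\le(nM)^{1/2}\le M .$$
Taking cube roots and summing gives $\Lambda=O(1)$.

Next,
$$\varepsilon_k^3=\frac{\gamma_k^4N_k^2s_k}{n}=\frac{N_k^{1-4/p}}n+\frac{N_k^{2-4/p}}{nM}.$$
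The second term vanishes or increases geometrically. It is $O(\rho^{4-2p}/(nM))=O(\rho^3)$, since $1/(nM)\le\rho^{2p-1}$. For the first term there are three cases.

**Case 1:** $p<4$. The term decreases geometrically and is at most $n^{(p-4)/(p+2)-1}=n^{-6/(p+2)}\le\rho^3$.

**Case 2:** $p>4$. The term increases geometrically. It is $O(\rho^{4-p}/n)=O(\rho^3)$, since $1/n\le\rho^{p-1}$.

**Case 3:** $p=4$. The term equals $1/n$ at each of the $O(\log n)$ levels.

Taking sixth roots and summing proves the lemma. ∎

### 2.4 Lower Bounds

In each construction we fix a level $k$, write $N=N_k$ and $\gamma=\gamma_k$, and draw $\sigma\in\{-1,1\}^{\mathcal C_k}$ uniformly. It suffices to bound the excess risk on average over the random choice of $P$. We may assume that the learner is deterministic and that $\hat g$ takes values in $[-1,1]$.

The first lemma consists of two known arguments: Assouad's method (see [14]) and the random labeling argument behind the lower bound of [12].

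**Lemma 8.** *Even if $X$ is known to be uniform on $[0,1]^d$, every learner has worst-case expected excess risk $\Omega(n^{-2/(p+2)}+n^{-1/(p-1)})$.*

*Proof.* For the first term, take the least $k$ with $N^{1+2/p}\ge2n$, and let $Y\in\{-1,1\}$ have conditional mean $f_\sigma(X)$. The excess risk is $\|\hat g-f_\sigma\|^2$. For $|t|\le\frac12$, the relative entropy between signs with means $t$ and $-t$ is at most $4t^2$. Thus two sign vectors that differ only in the cell $c$ give samples with relative entropy at most $n\gamma^2/N\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The integrated squared errors of any function on $c$ against these two alternatives sum to at least $2a_2\gamma^2/N$. The expected error on $c$ is therefore at least $a_2\gamma^2/(2N)$. Summing over the cells gives $a_2\gamma^2/2=\Omega(n^{-2/(p+2)})$.

For the second term, take the least $k$ with $N^{1-1/p}\ge2n/a_1$, and let $Y=\sigma_c$ when $X\in c$. On a cell without a labeled example, the expected loss is at least $1$. Hence $E\,R(\hat g)\ge1-n/N\ge1-a_1\gamma/2$. On the other hand, $R(f_\sigma)=1-2a_1\gamma+a_2\gamma^2\le1-a_1\gamma$. The expected excess risk is at least $a_1\gamma/2=\Omega(n^{-1/(p-1)})$. ∎

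**Lemma 9.** *For $n\le M<\infty$, we have $\mathcal E(n,M)=\Omega\big((nM)^{-1/(2p-1)}\big)$.*

*Proof.* Take the least $k$ with $N^{2-1/p}\ge8nM/a_1$, and let $L=2M$. Independently of $\sigma$, draw independent uniform cells $U_1,\dots,U_L\in\mathcal C_k$. Given these choices, an example from $P$ is of one of two types, each with probability $\frac12$:

- A *signal* has $X$ uniform on $[0,1]^d$ and $Y=\sigma_c$, where $c$ is the cell containing $X$.
- A *decoy* has a uniform index $j\in\{1,\dots,L\}$, a covariate $X$ uniform on $U_j$, and an independent uniform label $Y\in\{-1,1\}$.

The learner sees neither types nor indices. Conditionally on its cell, $X$ is uniform in that cell, so
$$R(f_\sigma)=1-a_1\gamma+a_2\gamma^2\le1-a_1\gamma/2.\tag{4}$$
Let $\bar g(c)$ be the average of $\hat g$ over the cell $c$. Expand the square in $R(\hat g)$, keep only the contribution of decoys to $\|\hat g\|^2$, and apply Jensen's inequality in each cell. This gives
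$$R(\hat g)\ge1-\frac1N\sum_{c\in\mathcal C_k}\sigma_c\bar g(c)+\frac1{2L}\sum_{j=1}^L\bar g(U_j)^2.\tag{5}$$

For $i\le n$, let $c_i$ be the cell of $X_i$, and let $I_i$ indicate that example $i$ is a signal. Given the data and the types, the sign of a cell that contains no labeled signal is still uniform. Hence
$$E\sum_c\sigma_c\bar g(c)\le E\sum_{i\le n}I_i\,|\bar g(c_i)|.\tag{6}$$

We next show that large predictions at signals force large predictions at decoys. Let $J_i$ indicate that example $i$ is a decoy whose index is used by none of the other $M-1$ examples. Fix $i\le n$, and condition on $\sigma$ and on the other examples, including their types and indices. The quantity $\bar g(c_i)^2$ is now a nonnegative function $G(X_i,Y_i)$. Let $\bar G$ be its mean under the uniform distribution on $[0,1]^d\times\{-1,1\}$.

- With probability $\frac12$ we have $I_i=1$. In that case $X_i$ is uniform and $Y_i$ is a function of $X_i$. The conditional expectation of $I_iG$ is therefore at most $\frac12\int(G(x,1)+G(x,-1))\,dx=\bar G$.
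- With probability at least $\frac12(1-M/L)=\frac14$ we have $J_i=1$. The cells $U_j$ with unused indices are still uniform, so in that case $(X_i,Y_i)$ is uniform on $[0,1]^d\times\{-1,1\}$. The conditional expectation of $J_iG$ is therefore at least $\bar G/4$.

The examples with $J_i=1$ have distinct indices. Summing over $i$, we get
$$E\sum_{i\le n}I_i\,\bar g(c_i)^2\le4E\sum_{i\le n}J_i\,\bar g(c_i)^2\le4E\sum_{j=1}^L\bar g(U_j)^2.\tag{7}$$
Combine (5), (6) and (7) with the inequality $t/N-t^2/(8L)\le2L/N^2$:
$$E\,R(\hat g)\ge1-E\sum_{i\le n}I_i\Big(\frac{|\bar g(c_i)|}N-\frac{\bar g(c_i)^2}{8L}\Big)\ge1-\frac{2nM}{N^2}\ge1-\frac{a_1\gamma}4 .$$
By (4), the expected excess risk is at least $a_1\gamma/4$. The choice of $k$ gives $N=O((nM)^{p/(2p-1)})$, and hence $\gamma=\Omega((nM)^{-1/(2p-1)})$. ∎

### 2.5 Proof of Theorem 3

*Proof.* Lemmas 8 and 9 give $\mathcal E(n,M)=\Omega(\rho)$.

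For the upper bound, condition on $S_1$. Put $g=\sum_k\lambda_kg_k$ and $V=(\sum_k\sqrt{\varepsilon_k})^2$. Minkowski's inequality and Lemma 6 give
$$E\|g\|^2\le72\Big(\sum_k\lambda_k\sqrt{A_k}+b\sum_k\frac{\lambda_k}{\sqrt{ms_k}}\Big)^2\le144\Lambda\sum_k\lambda_kA_k+720\,b^2V .$$
The last step uses Cauchy–Schwarz, equation (3) and $n/m\le5$. Lemma 6 also gives $E\,T(g)\ge\sum_k\lambda_kA_k$. Since $144\Lambda\theta=1$ and $\theta\le1$, it follows from (1) that
$$E[R(\hat g)\mid S_1]-R(\hat h)\le-\theta\sum_k\lambda_kA_k+720\,b^2V.\tag{8}$$

By the inequality of arithmetic and geometric means and by (3),
$$2B\gamma_k\sqrt{2N_ks_kA_k}\le\theta\lambda_kA_k+\frac{2B^2\varepsilon_k}\theta .$$
Insert this into Lemma 5 and add (8). All terms involving $A_k$ cancel. Using $\sum_k\varepsilon_k\le V$ and averaging over $S_1$, we obtain for every $f\in\mathcal F$
$$E\,R(\hat g)-R(f)\le2E\,e+B^2\gamma_{k_0}^2+2bB\gamma_{k_1}+\big(288B^2\Lambda+720\,b^2\big)V .$$
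The first two terms are $O(n^{-2/(p+2)})$ by Lemma 4 and the choice of $k_0$. The third is $O(\rho)$ by the choice of $k_1$. Lemma 7 bounds the last term as required.

Finally, let $M=n$. Then $(nM)^{-1/(2p-1)}=n^{-2/(2p-1)}\ge n^{-1/(p-1)}$. If $p=4$, this term is $n^{-2/7}$, which absorbs $n^{-1/3}\log^2n$. This proves the formula for $\mathcal E(n,n)$. ∎

The decoys in Lemma 9 require a large density. If the density is bounded, unlabeled data are not needed to reach the faster rate.

**Corollary 10.** *Suppose that $X$ has an unknown density bounded by a given $\kappa\ge1$. Then the minimax excess risk from $n$ labeled examples satisfies the bounds of Theorem 3 for $M=\infty$, with constants that also depend on $\kappa$.*

*Proof.* The lower bound is Lemma 8. For the upper bound, run the algorithm with the parameters for $M=\infty$, but with $\hat P_c=0$. Since $P_c\le\kappa s_k$, the weight $\alpha_c=1/s_k$ satisfies (2) with $(\kappa+1)^2$ in place of $72$. The proof is otherwise unchanged if we take $\theta=1/(2(\kappa+1)^2\Lambda)$. ∎

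## 3 Settings with the Slower Rate

The faster rate relies on independent sampling, on predictors outside $\mathcal F$, and on more structure than an entropy bound. We show that none of these can be dropped. The first theorem uses standard arguments, and we include them to make the separation explicit.

**Theorem 11.** *For $p>2$, the minimax excess risk is $\Theta(n^{-1/p})$ in the transductive model and for proper learners in the i.i.d. model. The minimax regret in the random order model is $\Theta(n^{1-1/p})$.*

*Proof.* Let $k^*$ be the least level with $N_{k^*}\ge n$. Since $p>2$,
$$\sum_{k\ge0}\gamma_k\min\{n,\sqrt{N_kn}\}=O(n^{1-1/p}).\tag{9}$$

*Lower bounds for fixed examples.* Choose $n$ cells of level $k^*$. In each cell $c$, place one covariate at a maximizer of $\psi_c$, and give it an independent uniform label $\sigma_c$. In both models, every prediction has expected loss at least $1$. The function $f_\sigma$ has loss $(1-a_0\gamma_{k^*})^2\le1-a_0\gamma_{k^*}$ on every example, and $\gamma_{k^*}=\Omega(n^{-1/p})$.

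*Upper bounds for fixed examples.* We use chaining with gradient updates, in the spirit of [6]. Predict with $\sum_{k\le k^*}\sum_{c\in\mathcal C_k}\langle w_c,\phi_c\rangle$, where $\|w_c\|\le B\gamma_k$. The predictions and the gradients with respect to each $w_c$ are $O(1)$. Update $w_c$ by projected online gradient descent on the $n_c$ rounds with a covariate in $c$. Its regret on the linearized losses is $O(\gamma_k\sqrt{n_c})$ [16].

By convexity, Lemma 1 and (9), the regret against $f_{k^*}$ is $O(n^{1-1/p})$ for every $f\in\mathcal F$ and every arrival order. Replacing $f_{k^*}$ by $f$ adds $O(n\gamma_{k^*})=O(n^{1-1/p})$. A transductive learner fixes an order and runs this algorithm on the examples preceding the hidden one. Its excess risk is the regret divided by $n$.

*Proper learners.* For any $n'\le n$ points and independent uniform signs, Lemma 1 and (9) give
$$E\sup_{f\in\mathcal F}\sum_{i\le n'}\sigma_if(x_i)\le B\sum_{k\ge0}\gamma_k\sum_{c\in\mathcal C_k}\sqrt{n_c}\le Cn^{1-1/p},$$
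where $n_c$ counts the points in $c$ and $C$ is a constant. By symmetrization and contraction, least squares over $\mathcal F$ has excess risk $O(n^{-1/p})$.

For the lower bound, choose one maximizer of $\psi_c$ in each cell of a level with $N$ cells. Let $X$ be uniform on these points, and let $Y=\sigma_c$ in cell $c$. Cells without a labeled example contribute zero to $E[Y\hat g(X)]$. If $\hat g\in\mathcal F$, the other cells contribute at most $Cn^{1-1/p}/N$. The expected excess risk is therefore at least $a_0N^{-1/p}-2Cn^{1-1/p}/N$. This is $\Omega(n^{-1/p})$ if we take the least level with $N\ge C'n$, for a large enough constant $C'$. ∎

For i.i.d. arrivals, the minimax regret is $\Theta(n\,\mathcal E(n,n))$. The upper bound follows by running Fit-and-Correct on the past examples in each round. The lower bound follows because the predictor of a uniformly random round is a batch learner. For Lipschitz functions in dimension $d\ge3$, the regret is thus $\Theta(n^{1-2/(2d-1)})$ for i.i.d. arrivals and $\Theta(n^{1-1/d})$ in random order.

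Likewise, for $p\ge3$, expected excess risk $\varepsilon$ requires $\Theta(\varepsilon^{-(p-1/2)})$ i.i.d. examples and $\Theta(\varepsilon^{-p})$ transductive examples. For the square loss, any general conversion of i.i.d. learners into transductive learners must therefore lose a factor $\Omega(\varepsilon^{-1/2})$.

**Theorem 12.** *For every $p>2$, there is a class of $[-1,1]$-valued functions on a countable domain whose entropy in the supremum norm is $O(\varepsilon^{-p})$ and whose minimax excess risk in the i.i.d. model is $\Omega(n^{-1/p})$, even if the law of $X$ is known. The constants depend only on $p$.*

*Proof.* Let $r_k=\lceil2^{kp}\rceil$, and let the domain be the disjoint union of the spaces $\mathbb F_2^{r_k}$ for $k\ge1$. For each $k$ and each $w\in\mathbb F_2^{r_k}$, the class contains the function that equals $2^{-k}(-1)^{\langle w,x\rangle}$ on the $k$-th space and zero elsewhere. It also contains the zero function. The zero function and the functions with $2^{-k}>\varepsilon$ form an $\varepsilon$-cover, and the logarithm of its size is $O(\varepsilon^{-p})$.

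Given $n$, take the least $k$ with $r_k\ge n+k+1$, so that $2^{kp}=O(n)$. Let $w$ and $X$ be independent and uniform in $\mathbb F_2^{r_k}$, and let $Y=(-1)^{\langle w,X\rangle}$. A test point lies in the span of the training covariates with probability at most $2^{n-r_k}\le2^{-k-1}$. Otherwise its label is uniform given the data. Every learner therefore has expected risk at least $1-2^{-k-1}$. The function indexed by $w$ has risk $(1-2^{-k})^2\le1-2^{-k}$, so the expected excess risk is at least $2^{-k-1}=\Omega(n^{-1/p})$. ∎

## 4 Conclusions

We have determined the minimax excess risk of agnostic Hölder regression for all $d>2\beta$. Misspecification starts to slow the rate at $d=2\beta$ for a fixed set of examples, at $d=3\beta$ for i.i.d. examples, and at $d=4\beta$ if the law of the covariates is also known. In particular, the transductive and random order models are polynomially harder than the i.i.d. model for a standard class and a standard loss.

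Our bounds leave a gap of at most $\log^2n$ when $d=4\beta$ and either $M$ exceeds $n^{4/3}/\log^{14}n$ or the density is bounded. The guarantees hold in expectation, and the algorithm uses the value of $\beta$. Theorems 3 and 12 show that the entropy exponent of a class does not determine its agnostic rate for $p>2$, and it remains open to find a complexity measure that does.

## A Notation

- $\mathcal F$, $p$: the Hölder class and the ratio $d/\beta$.
- $n$, $M$: the number of labels and the total number of covariates.
- $R$, $\mathcal E(n,M)$, $\rho$: the risk, the minimax excess risk and the target rate.
- $\mathcal C_k$, $N_k$, $\gamma_k$: the cells of level $k$, their number and the amplitude $N_k^{-1/p}$.
- $\phi_c$, $\psi_c$: the polynomial features and the bump function of cell $c$.
- $P_c$, $\hat P_c$, $s_k$: the mass of a cell, its estimate and the offset $1/N_k+1/M$.
- $\hat h$, $\xi$, $b$: the coarse fit, its residual and the bound on the residual.
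- $\mu_c$, $A_k$: the correlation of the residual with $\phi_c$, and the weighted sum of its squared norms at level $k$.
- $g_k$, $\lambda_k$, $\varepsilon_k$: the correction, the step size and the error contribution of level $k$.
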